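\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib}

\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Sp}{Sp}
\DeclareMathOperator{\In}{In}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Ne}{Ne}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\sto}{\mathrel{\ast\!\!\rightarrow}}
\newcommand{\sfrom}{\mathrel{\leftarrow\!\!\ast}}
\newcommand{\bi}{\leftrightarrow}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}

\title{\bf Two independences per arrowhead: the cost of a conclusion in cautious causal model selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In cautious constraint-based model selection, a conditional independence is asserted only when an equivalence test supports it. Each such assertion needs a faithfulness-type assumption, and true independences are easily missed. We ask how many of these assertions a given causal conclusion requires. We prove that every arrowhead of a CPDAG or PAG follows from at most two independences, together with dependences, however many orientation rules were needed to derive it. The evidence can always be put in the form of one conditional collider or one conditional Y-structure, and can be read from the graph in polynomial time. Without unmeasured confounding, two independences also suffice for every identified causal relation, and three for every identified absence of one. These constants are sharp. With unmeasured confounding, both kinds of conclusion can require linearly many independences, as can a single tail of a PAG. Adjustment sets can require linearly many even without confounding. As an application, we obtain a level-$\alpha$ test of an orientation that assumes strong faithfulness for only two partial correlations.
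\end{abstract}

\section{Introduction}

Constraint-based algorithms such as PC and FCI \citep{sgs} draw causal conclusions from judgments of conditional dependence and independence. The two kinds of judgment differ in their standing. A dependence can be established by an ordinary significance test, and it implies a graphical connection under the Markov condition alone. To pass from a small estimated association to a graphical separation, one must assume that connected variables are not too weakly associated. Assumptions of this kind are restrictive when they are made for many conditioning sets at once \citep{uhler}.

\citet{malinsky} argues that when a graph is selected in order to estimate a causal effect, asserting an independence is the risky decision. His algorithm, e-PC, removes an edge only if an equivalence test rejects the hypothesis that the relevant association is at least $\delta$. He proves that the estimated skeleton contains the true one with probability tending to one, provided that every graphical connection yields a partial correlation of size at least $\delta$. This guarantee concerns adjacencies. The conclusions that an analyst needs also depend on orientations, which are derived by rules that feed into one another.

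This suggests a question. If independences are the risky decisions, how many of them must be made to reach one causal conclusion? We call the smallest such number the \emph{cost} of the conclusion. An arrowhead found at the end of a long sequence of orientation steps appears to rest on every separating set used along the way, so one might expect costs to grow with the graph.

The closest earlier work is that of \citet{ch}. Their Lemma~7 shows that every arrowhead of a PAG is an instance of one of two logical rules. The second rule takes as a premise a conclusion of either rule, so the characterization is recursive, with one more independence at each level and no bound on the depth. Local patterns that use few independences have long been known to be sound \citep{pv,cooper,mani,mooij}. \citet{entner} validate an adjustment set from one independence when the covariates are known to precede the exposure. Our main theorem is a completeness result for such patterns: with suitably chosen conditioning sets they account for every arrowhead, and no recursion is needed.

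Other work counts all the tests needed to learn or verify a whole equivalence class \citep{zsu,fzu}. On the statistical side, \citet{strobl} propagate bounds on p-values through the orientation rules, and \citet{jahn} control false dependence claims under a weak form of faithfulness. We are not aware of an earlier study of the number of independences needed for a single conclusion.

We make four contributions. First, we determine the exact cost of every arrowhead, with or without unmeasured confounding: it is one or two. Second, we find the sharp worst-case costs of ancestral conclusions in DAGs, and the worst-case order for adjustment sets. Third, we turn these results into tests, and show that the gap between orientations and adjustment sets persists for arbitrary procedures. Fourth, we show that under unmeasured confounding the constant bound does not extend to tails or to general ancestral conclusions. Table~\ref{tab} summarizes the costs. Proofs are in the Appendix.

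\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Conclusion & No confounding & Confounding allowed\\
\midrule
Arrowhead on an edge & $2$ & $2$\\
Tail on an edge & $2$ & $\Omega(p)$\\
$a$ is a cause of $b$ & $2$ & $\Omega(p)$\\
$b$ is not a cause of $a$ & $3$ & $\Theta(p)$\\
Validity of the cheapest adjustment set & $\Theta(p)$ & not studied\\
\bottomrule
\end{tabular}
\caption{Worst-case number of independences needed for an identified conclusion about $p$ observed variables.}
\label{tab}
\end{table}

\section{Background}

\subsection{Graphs}

A causal graph is an acyclic directed mixed graph (ADMG) on a set $V$ of $p$ observed variables. Bidirected edges represent unmeasured confounding, and a DAG is an ADMG without them. We exclude selection bias. We write $\Pa(x)$ for the parents of $x$, $\Sp(x)$ for the vertices $w$ with $w\bi x$, and $\In(x)=\Pa(x)\cup\Sp(x)$. The notation $w\sto x$ means an edge with an arrowhead at $x$. The set $\An(T)$ of ancestors of $T$ includes $T$, and $T$ is \emph{ancestral} if $\An(T)=T$. A subscript names the graph when necessary.

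A \emph{collider path} is a path on which every interior vertex is a collider; a single edge counts as one. The \emph{augmented graph} of an ancestral set $W$ is the undirected graph on $W$ that joins two vertices when a collider path inside $W$ connects them. For a DAG this is the moral graph.

\subsection{Graphical Independence Models}

A \emph{statement} is a triple $\sigma=(i,j\mid S)$ with $i\ne j$ and $S\subseteq V\setminus\{i,j\}$, symmetric in its endpoints $i,j$. It \emph{involves} the vertices in $V(\sigma)=\{i,j\}\cup S$. Let $\I(\G)$ be the set of statements for which $S$ m-separates $i$ and $j$ in $\G$. We use the following standard facts \citep{pearl,rs,richardson}.

\begin{itemize}
\item[(F1)] $(i,j\mid S)\in\I(\G)$ if and only if $S$ separates $i$ from $j$ in the augmented graph of $\An(\{i,j\}\cup S)$.
\item[(F2)] $(i,j\mid S)\notin\I(\G)$ if and only if some walk between $i$ and $j$ is \emph{open} given $S$, meaning that its colliders are in $S$ and its non-colliders are not. Such a walk lies in $\An(\{i,j\}\cup S)$.
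\item[(F3)] Separation satisfies the graphoid axioms and composition. It is also weakly transitive: if $(i,j\mid S)$ and $(i,j\mid S\cup\{w\})$ hold, then so does $(i,w\mid S)$ or $(j,w\mid S)$.
\item[(F4)] Let $\cH$ be a DAG with a topological order. If each vertex is separated in $\G$ from its other predecessors given its $\cH$-parents, then $\I(\cH)\subseteq\I(\G)$.
\end{itemize}

\subsection{Equivalence Classes}

Every ADMG has a maximal ancestral graph (MAG) with the same separations and ancestral relations. In a MAG, two vertices are adjacent exactly when no set separates them. The edge between $a$ and $b$ has an arrowhead at $b$ exactly when $b\notin\An(a)$. The partial ancestral graph (PAG) of a model $\I$ displays the marks shared by all MAGs with that model, and has circles elsewhere. We need the following results of \citet{ali} and \citet{zhang}.

\begin{itemize}
\item[(F5)] Start from the skeleton with all marks circles. Apply R0 exhaustively, and then R1--R4. These rules are sound and produce every arrowhead of the PAG.
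\begin{itemize}
\item[R0:] Orient every unshielded collider $a\sto b\sfrom c$.
\item[R1:] If $c\sto a$, the edge between $a$ and $b$ has a circle at $a$, and $c,b$ are nonadjacent, orient $a\to b$.
\item[R2:] If $a,b$ are adjacent and $a\to c\sto b$ or $a\sto c\to b$, orient $a\sto b$.
\item[R3:] If $u\sto b\sfrom v$ with $u,v$ nonadjacent, and $a$ is adjacent to $u,v,b$ with circles at $a$ on its edges to $u$ and $v$, orient $a\sto b$.
\item[R4:] Let $\langle u,\dots,c,a,b\rangle$ be a discriminating path: $u,b$ are nonadjacent, and every vertex strictly between $u$ and $a$ is already oriented as a collider on the path and a parent of $b$. Orient $a\to b$ if $a$ is in the separating set of $u,b$, and $c\bi a\bi b$ otherwise.
\end{itemize}
\item[(F6)] The edges of the PAG with two circles form a chordal graph. Orienting these edges without cycles or unshielded colliders, and turning all other circles into tails, gives a MAG with model $\I$ \citep[Theorem~2]{zhang}.
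\end{itemize}

If $\I$ is the model of a DAG, its CPDAG and its PAG have the same arrowheads \citep[Theorem~4.3]{ali}. The directed edges of the CPDAG are called \emph{compelled}, and $\Ne(a)$ denotes the undirected neighbors of $a$.

\begin{itemize}
\item[(F7)] The undirected components of a CPDAG are chordal, and the vertices of a component have the same compelled parents. The DAGs in the class are obtained by orienting each component without cycles or unshielded colliders \citep{amp}.
\end{itemize}

A chordal graph has an orientation of this kind whose order starts with any prescribed clique, listed in any prescribed order.

\section{Certifying Causal Conclusions}

\subsection{Cautious skeletons and incautious orientations}

Suppose that the true graph has the single edge $1\to2$ and an isolated vertex $3$. Suppose also that the equivalence test supports $(2,3\mid\emptyset)$, while the tests for the pair $1,3$ are inconclusive. Then e-PC returns $2\to1\leftarrow3$. No false independence was asserted and no true adjacency was lost, but the only true edge has been reversed. The collider rule treated a failure to establish independence as a dependence. A cautious conclusion needs positive evidence for its premises of both kinds.

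\subsection{Measuring cost}

Fix a class of graphs, either all DAGs or all ADMGs on $V$, and a model $\I$ of some graph in the class. A \emph{conclusion} is a property of a graph, such as $b\notin\An(a)$. It is \emph{identified} by $\I$ if it holds in every graph in the class with model $\I$.

A \emph{certificate} for a conclusion is a pair $(L,D)$ of sets of statements, with $L\subseteq\I$ and $D\cap\I=\emptyset$, such that the conclusion holds in every $\cH$ in the class with
\[
L\subseteq\I(\cH)\qquad\text{and}\qquad D\cap\I(\cH)=\emptyset .
\]
The \emph{cost} is the least $|L|$ in any certificate. Equivalently, it is the least size of a set $L\subseteq\I$ such that the conclusion holds whenever $L\subseteq\I(\cH)\subseteq\I$. The conclusion must therefore survive in every statistical supermodel that retains the independences in $L$. A certificate exists exactly when the conclusion is identified.

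Most of our lower bounds use the following observation.
\begin{itemize}
\item[($\ast$)] Suppose that the conclusion fails in graphs $\cH_1,\dots,\cH_m$ of the class, that each $\I(\cH_t)\subseteq\I$, and that the sets $\I\setminus\I(\cH_t)$ are pairwise disjoint. Then the cost is at least $m$, because $L$ must meet each of these sets.
\end{itemize}

\subsection{Two kinds of evidence}

Let $\sigma=(i,j\mid S)\in\I$. A vertex $w\notin V(\sigma)$ \emph{opens} $\sigma$ if $(i,j\mid S\cup\{w\})\notin\I$. We call $S$ a \emph{minimal separator} of $i,j$ if $(i,j\mid S\setminus\{c\})\notin\I$ for every $c\in S$. A vertex that opens $\sigma$ is not an ancestor of any vertex involved in $\sigma$. Each member of a minimal separator is an ancestor of an endpoint. Both implications are known \citep{smr,ch}, and we recall them in Lemma~\ref{lem:basic}.

\section{Theoretical Guarantees}

Our main result characterizes the arrowheads of a PAG without reference to any previously oriented edge.

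\begin{Thm}\label{thm:arrow}
Let $a,b$ be adjacent in the PAG of $\I$. The edge has an arrowhead at $b$ if and only if at least one of the following holds.
\begin{itemize}
\item[(V)] $b$ opens a statement of $\I$ that involves $a$.
\item[(Y)] For some vertex $y$, $a$ opens a statement of $\I$ that involves $y$, and $a$ belongs to a minimal separator of $y$ and $b$.
\end{itemize}
For such an arrowhead, the cost of $b\notin\An(a)$ is $1$ if (V) holds and $2$ otherwise. This is true among ADMGs, and also among DAGs when $\I$ is the model of a DAG. A certificate with $|L|\le2$ and $|D|\le p-1$ can be computed from the PAG in polynomial time.
\end{Thm}

Condition (V) is a conditional version of the collider rule. Condition (Y) is a conditional version of the Y-structure \citep{mani,mooij}, and it also certifies that $a$ causes $b$. Thus every arrowhead is witnessed by one of these two patterns.

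For a simple illustration, take $u\to v_1\leftarrow u'$ followed by $v_1\to v_2\to\dots\to v_m$. PC orients the last edge using $m$ separating sets, whereas $(u,u'\mid\emptyset)$ and $(u,v_m\mid v_{m-1})$ suffice. In general the shortcut is less apparent. The parents of the collider that began a derivation may all be adjacent to $b$, or their minimal separators from $b$ may miss $a$. The proof instead climbs from $b$ along a path on which parents and spouses are inherited, and finds a suitable $y$ at the top of that path.

Without unmeasured confounding, constant bounds extend to vertices at any distance from one another. They do not extend to adjustment. As usual, $Z$ is an adjustment set for $(A,Y)$ in a DAG if $p(y(a))=\int p(y\mid a,z)\,dP(z)$ in every causal model for that DAG.

\begin{Thm}\label{thm:dag}
Work in the class of DAGs, and let $a\neq b$.
\begin{itemize}
\item[(i)] Every identified conclusion $a\in\An(b)$ has cost at most $2$, and this bound is attained.
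\item[(ii)] Every identified conclusion $b\notin\An(a)$ has cost at most $3$, and this bound is attained.
\item[(iii)] If some set is identified as an adjustment set for $(A,Y)$, then one such set has cost at most $2(p-1)$. For every $p\ge3$ there is a model in which adjustment sets are identified and each has cost at least $p-2$.
\end{itemize}
\end{Thm}

Part (i) includes the case in which every DAG in the class has a directed path from $a$ to $b$, but no path is directed in all of them. One independence suffices in that case.

\section{An Equivalence Test of a Causal Conclusion}

Let $(L,D)$ be a certificate, derived from a posited graph or from a graph estimated on separate data. The model $\I$ from which it was derived need not be correct. We assert the conclusion if both of the following occur:
\begin{itemize}
\item[1.] For each $(i,j\mid S)\in L$, a level-$\alpha$ equivalence test rejects $|\rho_{ij.S}|\ge\delta$.
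\item[2.] For each $(i,j\mid S)\in D$, a level-$\alpha$ test rejects $\rho_{ij.S}=0$.
\end{itemize}
Here $\rho_{ij.S}$ is the partial correlation. This is an intersection--union test \citep{berger}, so it needs no multiplicity correction.

Write $z_\alpha=\Phi^{-1}(1-\alpha)$ and $n_S=n-|S|-3$, and let $z(\cdot)$ be Fisher's transformation. The equivalence test used by \citet{malinsky} rejects when
\begin{equation}\label{eq:tost}
\sqrt{n_S}\,|z(\widehat\rho_{ij.S})|<\sqrt{n_S}\,z(\delta)-z_\alpha .
\end{equation}
He uses margins of the form $\delta=C/\sqrt n$. For $C>z_\alpha$, a true independence then passes with limiting probability
\[
q=2\Phi(C-z_\alpha)-1 .
\]
At $\alpha=0.05$ and $C=2$ we have $q\approx0.28$, so the number of independences matters greatly. We use two assumptions.

\begin{itemize}
\item[(B1)] The data are an i.i.d.\ sample from a nonsingular Gaussian distribution that is Markov to the true graph $\G_0$, and $\G_0$ belongs to the class under consideration.
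\item[(B2)] Every $(i,j\mid S)\in L\setminus\I(\G_0)$ has $|\rho_{ij.S}|\ge\delta$.
\end{itemize}

Requiring the inequality in (B2) for every statement outside $\I(\G_0)$ is \emph{$\delta$-strong faithfulness}. For an arrowhead, (B2) concerns at most two statements.

\begin{Thm}\label{thm:test}
\begin{itemize}
\item[(i)] Assume (B1) and (B2), and that the component tests have level $\alpha$. If the conclusion is false, it is asserted with probability at most $\alpha$.
\item[(ii)] Fix a nonsingular Gaussian distribution whose independences are exactly $\I$. Use Fisher's tests with $\delta=C/\sqrt n$ and $C>z_\alpha$. The limiting probability of asserting the conclusion is at least $q^{|L|}$. For every arrowhead it can thus be made at least $q^2$.
\item[(iii)] Fix $p\ge3$ and $C>0$. Consider any procedure that returns an adjustment set for $(A,Y)$ or abstains. Suppose that it returns an invalid set with probability at most $\alpha$ in every $(C/\sqrt n)$-strongly faithful Gaussian DAG model. There is a fixed faithful Gaussian DAG model, in which adjustment sets are identified, where
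\[
\limsup_{n\to\infty}\mathbb P(\text{a set is returned})\le2\alpha+\frac12\sqrt{\frac{e^{C^2}-1}{p-2}} .
\]
\end{itemize}
\end{Thm}

At $\alpha=0.05$, the choice $C=4$ gives limiting power above $0.96$ for any one arrowhead in any graph. No constant does the same for adjustment sets: by (iii), power bounded away from $2\alpha$ requires $C^2\ge\log p-O(1)$. This order is sharp. By (ii) and Theorem~\ref{thm:dag}(iii), some adjustment set is certified with limiting probability at least $1-2p\,e^{-(C-z_\alpha)^2/2}$.

Two qualifications are needed. The limit in (ii) is taken at a fixed distribution, and the sample size needed to detect the dependences in $D$ depends on their strength. Also, if the certificate is chosen from separate data, (B2) is an assumption about the statements that were chosen. Strong faithfulness guarantees it for every choice.

\section{Unmeasured confounding and the limits of short certificates}

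Theorem~\ref{thm:arrow} allows unmeasured confounding, so it is natural to ask whether Theorem~\ref{thm:dag}(i) and (ii) do as well. They do not.

\begin{Thm}\label{thm:latent}
Work in the class of ADMGs, and let $m\ge2$.
\begin{itemize}
\item[(i)] There is a PAG on $2m+6$ vertices with an edge $a\to b$ for which $a\in\An(b)$ has cost at least $m$.
\item[(ii)] There is a model on $2m+2$ vertices with an identified conclusion $b\notin\An(a)$ of cost at least $m$. On $p$ vertices, every identified conclusion of this form has cost at most $2(p-1)$.
\end{itemize}
\end{Thm}

The two marks on one edge of FCI's output can therefore rest on very different amounts of evidence. In (i), the arrowhead needs at most two independences. The tail needs a separate independence for every link of a long causal path, because any one link could be replaced by confounding without disturbing the evidence for the others.

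\section{Conclusion}

When independences are the decisions that carry risk, it is useful to report a causal conclusion together with the independences on which it rests. For an arrowhead this list never needs more than two entries. An analyst can examine these entries, choose equivalence margins for them, and test them directly. Tails under confounding and adjustment sets can require long lists.

The cost bounds are graphical and apply with any measure of association. We have not studied finite-sample performance, and a shortest certificate need not be the most powerful one, since its dependences may be weak. We also leave open whether Theorem~\ref{thm:arrow} extends to selection bias, and whether the linear lower bound for tails has the correct order.

\section*{Appendix}

\subsection*{Preliminaries}

\begin{Lem}\label{lem:basic}
In any ADMG $\cH$, let $\sigma=(i,j\mid S)\in\I(\cH)$ and $T=V(\sigma)$.
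\begin{itemize}
\item[(a)] If $w\in\An(T)\setminus T$, then $(i,j\mid S\cup\{w\})$ holds, and so does $(i,w\mid S)$ or $(j,w\mid S)$. In particular, a vertex that opens $\sigma$ is not in $\An(T)$.
\item[(b)] If $S$ is a minimal separator, then $S\subseteq\An(\{i,j\})$.
\item[(c)] If $w$ opens $\sigma$, so does every descendant of $w$.
\item[(d)] If $w$ opens $\sigma$ and $z\in\An(T)$, then $w$ opens a statement that involves $z$.
\end{itemize}
\end{Lem}

\begin{proof}
(a) In the augmented graph of $\An(T)$, the set $S$ separates $i$ from $j$. Hence so does $S\cup\{w\}$, and $S$ separates $w$ from at least one of $i,j$. The augmented graph of a smaller ancestral set is a subgraph, so (F1) applies.

(b) If $c\in S$ is not in $\An(T\setminus\{c\})$, then the augmented graph of this set is a subgraph that omits $c$, and $S\setminus\{c\}$ separates $i,j$. So each $c\in S$ has a proper descendant in $T$. Iterating leads to $i$ or $j$.

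(c) Let $w'$ be a proper descendant of $w$. By (a), a directed path from $w$ to $w'$ avoids $\An(T)$. Take a walk between $i$ and $j$ that is open given $S\cup\{w\}$. It lies in $\An(T\cup\{w\})$ and so avoids $w'$. Replace each occurrence of $w$ by $w\to\dots\to w'\leftarrow\dots\leftarrow w$. The new walk is open given $S\cup\{w'\}$.

(d) Assume $z\notin T$, and note that $z\ne w$. By (a), $(i,j\mid S\cup\{z\})$ holds, and without loss of generality so does $(z,j\mid S)$. If $w$ opened neither, contraction would give $(i,j\mid S\cup\{w\})$, which is false.
\end{proof}

If $\sigma\in\I(\cH)\subseteq\I$, then a vertex that opens $\sigma$ in $\I$ also opens it in $\I(\cH)$. The same holds for minimality of its separator. We use this without further comment.

\subsection*{The structure of arrowheads}

Fix $\I$ and a vertex $b$. In (F6), choose an orientation that starts at $b$. This gives a MAG $\G$ with model $\I$ in which \emph{every arrowhead at $b$, and both arrowheads of every bidirected edge, appear in the PAG}. In this subsection, graphical notation refers to $\G$.

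Record one separating statement for each nonadjacent pair, and define
\[
R(x)=\bigcup\{\An(V(\sigma)):\sigma\text{ is recorded and }x\text{ opens }\sigma\}.
\]
The set $R(x)$ is ancestral. By Lemma~\ref{lem:basic}(a) and (c),
\begin{equation}\label{eq:R}
x\notin R(x),\qquad R(x)\subseteq R(z)\ \text{ whenever }x\in\An(z).
\end{equation}
Order the arrowheads of the PAG by the time at which one run of R0--R4 produces them.

\begin{Lem}\label{lem:rules}
Every arrowhead $z\sto x$ of the PAG satisfies at least one of the following.
\begin{itemize}
\item[(a)] $z\in R(x)$.
\item[(b)] $z\to x$ in $\G$, and there is an earlier arrowhead $c\sto z$ with $c,x$ distinct and nonadjacent.
\item[(c)] There are earlier arrowheads $z\sto c$ and $c\sto x$, and at least one of these two edges is directed in $\G$.
\end{itemize}
Moreover, if $z\bi x$ in $\G$, then $z\in R(x)$.
\end{Lem}

\begin{proof}
An unshielded collider opens the recorded statement for its two outer vertices, so R0 gives (a). In R3, the vertex $b$ of that rule opens the recorded statement for $u,v$. The vertex $a$ is an unshielded non-collider between $u$ and $v$, so it belongs to their separating set. Hence R3 gives (a). Rule R1 gives (b), and R2 gives (c).

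Consider R4, in the notation of that rule. Its arrowhead $a\sto b$ satisfies (c), through $a\sto c\to b$. It produces arrowheads at $a$ only when $a$ is a collider on the path. Every separator of $u,b$ contains all vertices strictly between $u$ and $a$: otherwise, following the path to the first omitted vertex and then taking its edge into $b$ would give an open path. Thus $a$ opens the recorded statement for $u,b$, which involves both $c$ and $b$. This gives (a).

We prove the last assertion by induction on the time of the arrowhead at $x$. Case (b) is impossible. In case (c) the two edges cannot both be directed, since $z\notin\An(x)$. If $z\bi c\to x$, then $z\in R(c)\subseteq R(x)$ by induction and \eqref{eq:R}. If $z\to c\bi x$, then $c\in R(x)$ by induction, and $z\in R(x)$ because $R(x)$ is ancestral.
\end{proof}

\begin{Lem}\label{lem:step}
Suppose that $\In(x)\not\subseteq R(x)$. Let $x'$ be the last vertex of $\In(x)\setminus R(x)$ in a topological order. Then $x'\to x$ and
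\[
\Pa(x)\setminus\{x'\}\subseteq\Pa(x'),\qquad\Sp(x)\subseteq\Sp(x'),\qquad R(x)=R(x').
\]
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:rules}, $x'\to x$. Let $w\in\In(x)\setminus\{x'\}$. Then $w$ is adjacent to $x'$, since an unshielded collider would put $x'$ in $R(x)$. If $x'\to w$, then $w\notin R(x)$ because $R(x)$ is ancestral, and this contradicts the choice of $x'$. So $w\in\In(x')$. The configuration $x'\bi w\to x$ would give $x'\in R(w)\subseteq R(x)$. The configuration $w\to x'\to x$ with $w\bi x$ cannot occur in a MAG. This proves the two inclusions.

By \eqref{eq:R}, $R(x')\subseteq R(x)$. Conversely, let $x$ open a recorded statement $\sigma=(i,j\mid S)$, and put $T=V(\sigma)$. The set $\An(T)\subseteq R(x)$ contains neither $x$ nor $x'$. Take a walk between $i$ and $j$ that is open given $S\cup\{x\}$. It lies in $\An(T)\cup\An(x')\cup\{x\}$, and in this set $x$ has no child and the only child of $x'$ is $x$. So every edge of the walk between $\{x,x'\}$ and another vertex has an arrowhead at $x$ or $x'$.

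Replace each maximal run of vertices from $\{x,x'\}$ by the single vertex $x'$. By the two inclusions, the required edges exist and have the same marks at their other ends. On the new walk $x'$ is always a collider, and the other vertices keep their status. The walk is open given $S\cup\{x'\}$. Hence $x'$ opens $\sigma$, and $R(x)\subseteq R(x')$.
\end{proof}

Start from $x_0=b$ and apply Lemma~\ref{lem:step} for as long as possible. This gives a directed path
\[
x_k\to\dots\to x_1\to x_0=b\qquad(k\ge0),
\]
which we call the \emph{stem}. All its vertices have the same set $R=R(b)$, none of them belongs to $R$, and $\In(x_k)\subseteq R$. A parent or spouse of $x_t$ that is outside the stem is, respectively, a parent or spouse of every $x_r$ with $r\ge t$.

\begin{Lem}\label{lem:strict}
For $1\le r\le k$, $\In(x_r)\not\subseteq\In(b)$.
\end{Lem}

\begin{proof}
Suppose otherwise, and let $K=\{x_0,\dots,x_r\}$. Then
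\[
\In(x_0)\setminus K\subseteq\In(x_1)\setminus K\subseteq\dots\subseteq\In(x_r)\setminus K\subseteq\In(x_0)\setminus K,
\]
so these sets all equal one set $B$. The arrowhead $x_1\sto b$ is in the PAG. Hence there is an earliest PAG arrowhead $z\sto x$ with $z,x\in K$. Apply Lemma~\ref{lem:rules} to it.

Case (a) is impossible because $z\notin R$. In cases (b) and (c), the choice of the arrowhead forces $c\notin K$, so $c\in B$. In case (b) this makes $c$ adjacent to $x$, a contradiction. In case (c) it gives $c\in\In(z)$, and therefore $z\bi c\to x$. Then $z\in R(c)\subseteq R(x)=R$, again a contradiction.
\end{proof}

\begin{Lem}\label{lem:sep}
If $k\ge1$, there are a vertex $y\in\In(x_k)$ and a minimal separator $Q$ of $y,b$ that contains every parent of $b$ on the stem.
\end{Lem}

\begin{proof}
By Lemma~\ref{lem:strict}, $\In(x_k)\setminus\In(b)$ is nonempty. Let $t_0\geq1$ be the least index for which $\In(x_{t_0})$ meets this set, and choose $y$ in the intersection. Since $y\in R$, it is not a descendant of $b$. Hence $y$ and $b$ are nonadjacent.

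We first show that for each $1\le s\le k$ there is a path
\begin{equation}\label{eq:path}
y\sto x_{r_1}\to\dots\to x_s
\end{equation}
whose interior vertices, if any, are stem vertices not adjacent to $b$. Use downward induction on $s$. For $s\ge t_0$ take the edge $y\sto x_s$. For $s<t_0$, Lemma~\ref{lem:strict} gives $w\in\In(x_s)\setminus\In(b)$. If $w$ were outside the stem, it would be in $\In(x_k)$, contrary to the choice of $t_0$. So $w=x_r$ for some $r>s$. Then $x_r\to x_s$, and $x_r$ is not adjacent to $b$. Extend the path for $x_r$ by this edge.

Let $W=\An(\{y,b\})$. Every vertex of $W$ outside the stem is in $R$, and $b$ has no child in $W$. Let $N$ be the set of neighbors of $b$ in the augmented graph of $W$. Some set separates $y$ and $b$, so $y\notin N$ by (F1). Again by (F1), $N$ separates $y$ and $b$.

Next we show that a stem vertex in $N$ is adjacent to $b$ in $\G$. Otherwise a collider path in $W$ with an interior vertex joins it to $b$. The last edge of this path is bidirected, so the vertex preceding $b$ is outside the stem. Let $x_t$ be the last stem vertex on the path before $b$, and let $w$ be the next vertex. Then $w$ is a collider on the path and $w\in R$. Since $R$ is ancestral, $x_t\to w$ is impossible. So $x_t\bi w$, and therefore $x_k\bi w$. Now
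\[
y\sto x_k\bi w\bi\dots\bi b
\]
is a collider path in $W$; if $y$ already occurs on its final part, we take the segment from that occurrence. This contradicts $y\notin N$.

Delete vertices from $N$ one at a time, preserving separation, until a minimal separator $Q$ remains. If $x_s\to b$, append this edge to \eqref{eq:path}. The resulting path has no colliders, and $x_s$ is its only vertex in $N$. Hence $x_s\in Q$.
\end{proof}

\subsection*{Proofs of the theorems}

\begin{proof}[Proof of Theorem \ref{thm:arrow}]
Suppose that (V) holds. Let $L$ consist of the opened statement, and $D$ of the same statement with $b$ added to its conditioning set. By Lemma~\ref{lem:basic}(a), this is a certificate.

Suppose that (Y) holds, with minimal separator $Q$. Let $L$ consist of the opened statement and $(y,b\mid Q)$. Let $D$ consist of the opened statement with $a$ added, and of $(y,b\mid Q\setminus\{c\})$ for each $c\in Q$. Then $|D|\le p-1$. In any ADMG consistent with $(L,D)$, Lemma~\ref{lem:basic}(a) and (b) give $a\notin\An(y)$ and $a\in\An(\{y,b\})$. So $a\in\An(b)$, and $b\notin\An(a)$. In both cases the PAG has an arrowhead at $b$.

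Conversely, suppose that the PAG has $a\sto b$, and construct $\G$ and the stem. If $a\in R(b)$, Lemma~\ref{lem:basic}(d) gives (V). Otherwise $a$ is on the stem, since every other member of $\In(b)$ is in $\In(x_k)\subseteq R$. Take $y$ and $Q$ from Lemma~\ref{lem:sep}. Then $a\in Q$ and $y\in R=R(a)$, so Lemma~\ref{lem:basic}(d) gives (Y).

For nonadjacent $i,j$ we may record the separator $\An(\{i,j\})\setminus\{i,j\}$. The construction of $\G$, the sets $R(x)$, the stem, $y$, $Q$, and the statement in Lemma~\ref{lem:basic}(d) then takes polynomially many graph operations and separation checks.

It remains to prove the lower bounds. A complete DAG with $b$ first shows that the cost is at least one. Suppose that (V) fails, and let $\sigma=(i,j\mid S)\in\I$ and $T=V(\sigma)$. We construct a DAG $\cH$ with $\sigma\in\I(\cH)\subseteq\I$ and $b\to a$.

If $a\notin T$ or $b\in T$, choose an order in which $T$ is an initial segment ending in $i$ or $j$, and $b$ precedes $a$. Delete the edge between $i$ and $j$ from the complete DAG with this order. The edge $b\to a$ remains, because $a,b$ cannot be separated.

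If $a\in T$ and $b\notin T$, then $b$ does not open $\sigma$. By (F3) we may assume that $S$ separates $j$ from $\{i,b\}$, and then $a\ne j$. Order the vertices as $b$, then $S\cup\{i\}$, then $j$, then the rest. Delete $i\to j$ and $b\to j$ from the complete DAG.

In both cases $\sigma\in\I(\cH)$, and $\I(\cH)\subseteq\I$ by (F4). So no single independence suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dag}]
(i) We use the following observation. Let $\cH$ be a DAG with $\I(\cH)\subseteq\I$ and $a\notin\An_{\cH}(b)$. Then either $b\in\Pa_{\cH}(a)$ or $(a,b\mid\Pa_{\cH}(a))\in\I$. Therefore
\begin{equation}\label{eq:hit}
\Pa_{\cH}(a)\text{ meets every directed path from $a$ to $b$ in every DAG with model }\I .
\end{equation}
Let $K$ be the set of second vertices of shortest directed paths from $a$ to $b$, taken over all DAGs with model $\I$. The division into the following two cases follows \citet{fang}.

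\emph{Case 1: some edge $a\to c$ with $c\in K$ is compelled.} Fix a DAG $\G$ with model $\I$ and $c\in\An_{\G}(b)$. Let $L$ be the set constructed for the arrowhead at $c$ in the proof of Theorem~\ref{thm:arrow}, and let $L\subseteq\I(\cH)\subseteq\I$. By \eqref{eq:hit}, it suffices to show that no $\G$-descendant $z$ of $c$ is in $\An_{\cH}(a)$.

Under (V), $z$ opens the statement in $L$ by Lemma~\ref{lem:basic}(c), and Lemma~\ref{lem:basic}(a) finishes the argument.

Under (Y), let $Q\ni a$ be the minimal separator of $y,c$. In both $\G$ and $\cH$ we have $a\notin\An(y)$ and $a\in\An(c)$. Suppose that $z\in\An_{\cH}(a)$, so that $z\ne c$. Since $Q\subseteq\An_{\G}(\{y,c\})$, a directed path from $c$ to $z$ in $\G$ avoids $Q\cup\{y\}$. Hence $(c,z\mid Q)\notin\I$. Lemma~\ref{lem:basic}(a), applied in $\cH$, now gives $(y,z\mid Q)\in\I(\cH)$. For each $d\in Q$, some walk in $\G$ from $y$ to $c$ is open given $Q\setminus\{d\}$, and it stays open when extended along the directed path to $z$. So $Q$ is a minimal separator of $y,z$ in $\cH$. Thus $a\in\An_{\cH}(\{y,z\})$, and both alternatives are impossible.

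\emph{Case 2: $K\subseteq\Ne(a)$.} If $K$ were a clique, (F7) would give a DAG with model $\I$ in which all of $K$ points into $a$. That DAG would have no directed path from $a$ to $b$. So there are nonadjacent $u,v\in K$, with corresponding shortest paths $\pi_u,\pi_v$. No vertex after the second on either path is adjacent to $a$.

Take a DAG with model $\I$ in which $u\to a$, and let $S$ be the parent set of $v$ there. The edge between $a$ and $v$ is in no unshielded collider. Hence $a\in S$, and every other member of $S$ is adjacent to $a$. As $u$ is an ancestor of $v$ but not a parent, $\sigma=(u,v\mid S)\in\I$. Both $\pi_u$ and $\pi_v$ avoid $S$ after leaving $a$.

Suppose that $\sigma\in\I(\cH)\subseteq\I$ and $a\notin\An_{\cH}(b)$. By \eqref{eq:hit}, $a$ has $\cH$-parents $u'$ on $\pi_u$ and $v'$ on $\pi_v$. Let $M$ be the moral graph of $\An_{\cH}(V(\sigma))$ with $S$ deleted. Either $u'=u$ or $(u,u'\mid S)\notin\I$, so by (F1) $u$ and $u'$ are connected in $M$. The same holds for $v$ and $v'$. The vertices $u',v'$ are equal or have the common child $a$. So $u$ and $v$ are connected in $M$, contradicting $\sigma\in\I(\cH)$. The cost in this case is one.

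For sharpness take $u\to a\leftarrow v$ with $a\to b$. Here (V) fails for the arrowhead at $b$, so even the weaker conclusion $b\notin\An(a)$ has cost two.

\medskip
(ii) By Theorem~\ref{thm:arrow} we may assume that $a,b$ are nonadjacent. Construct $\G$ and the stem for $b$. The PAG has no bidirected edges, so $\G$ is a DAG. We first find at most two independences that force $b\notin\An_{\cH}(\Pa_{\G}(b))$. If $\Pa(x_k)=\emptyset$, then $k=0$ by Lemma~\ref{lem:strict}, and none is needed.

Otherwise let $u$ be the last parent of $x_k$ in a topological order. Since $u\in R(x_k)$, the vertex $x_k$ opens a statement $\sigma$ with $u\in W=\An(V(\sigma))$. Suppose that all other parents of $x_k$ were parents of $u$. Then $W\cup\{x_k\}$ would be ancestral, and adding $x_k$ would create no new moral edge inside $W$. By (F1), $x_k$ could not open $\sigma$. Hence some other parent $v$ of $x_k$ is not adjacent to $u$.

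The vertex $u$ is last in the ancestral set $\An(x_k)\setminus\{x_k\}$, so
\[
\sigma_1=(u,v\mid\An(x_k)\setminus\{x_k,u,v\})\in\I .
\]
This statement involves all of $\Pa(x_k)$. It is opened by $x_k$, and hence by every stem vertex. It therefore forces that no stem vertex is an $\cH$-ancestor of $\Pa_{\G}(x_k)$. If $k\ge1$, add $\sigma_2=(y,b\mid Q)$ from Lemma~\ref{lem:sep}, where $y\in\Pa(x_k)$. Then every parent of $b$ on the stem is an $\cH$-ancestor of $b$. All other parents of $b$ are in $\Pa(x_k)$, so $b\notin\An_{\cH}(\Pa_{\G}(b))$.

Finally add $\sigma_3=(a,b\mid\Pa_{\G}(b))$, which is in $\I$ because $a$ is not a descendant of $b$ in $\G$. A directed path from $b$ to $a$ in $\cH$ would avoid $\Pa_{\G}(b)$ and contradict $\sigma_3$.

For sharpness take the DAG with edges $u\to x\leftarrow v$, $x\to a$ and $x\to b$, which is alone in its class. Its model consists of $(u,v\mid\emptyset)$ and all statements that condition on $x$ and have $a$ or $b$ as an endpoint. Consider three modifications.
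\begin{itemize}
\item Add $b\to a$. This loses exactly the statements for the pair $a,b$.
\item Use the edges $b\to x$, $x\to a$, $x\to u$, $x\to v$ and $u\to v$. This loses exactly $(u,v\mid\emptyset)$.
\item Add $u\to b$ and $v\to b$, and reverse $x\to b$. This loses exactly the statements for the pairs $b,u$ and $b,v$.
\end{itemize}
None gains a separation, and each has $b\in\An(a)$. By ($\ast$) the cost is three.

\medskip
(iii) Let $Z$ be the set of compelled parents of $A$. Since an adjustment set is identified, $Y\notin Z\cup\Ne(A)$. Also, no possibly directed path from $A$ to $Y$ in the CPDAG starts with an undirected edge; this is the amenability condition of \citet{perkovic}.

Let $w\in\Ne(A)$. By (F7), some DAG with model $\I$ has $\Pa(w)=Z$ and $\Pa(A)=Z\cup\{w\}$. In this DAG, a child of $w$ other than $A$ is not an ancestor of $A$, and by amenability it is not an ancestor of $Y$. So the neighbors of $w$ in the moral graph of $\An(\{A,Y\})$ are $Z\cup\{A\}$. Hence $(w,Y\mid Z\cup\{A\})\in\I$.

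Let $L$ contain this statement for each $w\in\Ne(A)$, one statement separating $A$ from each nonadjacent vertex, and the independences from Theorem~\ref{thm:arrow} for each compelled edge at $A$. Then $|L|\le2(p-1)$. If a DAG $\cH$ has $L\subseteq\I(\cH)\subseteq\I$, then $A$ has the same adjacencies in $\cH$ as in the CPDAG, and its compelled edges keep their directions. So $\Pa_{\cH}(A)=Z\cup U$ for some $U\subseteq\Ne(A)$. By composition, $Z\cup\{A\}$ separates $U$ from $Y$ in $\cH$. Adjustment for the parents of $A$ therefore reduces to adjustment for $Z$.

For the lower bound, let $m=p-2$, and take the DAG whose only edges point from $A,W_1,\dots,W_m$ into $Y$. It is alone in its class, and every subset $Z$ of the covariates is an adjustment set. Its model consists of the statements that do not involve $Y$. Obtain $\cH_t^+$ by adding $A\to W_t$, and $\cH_t^-$ by adding $W_t\to A$. Each loses exactly the statements for the pair $A,W_t$. If $W_t\in Z$, then $Z$ contains a mediator in $\cH_t^+$. If $W_t\notin Z$, it leaves a back-door path open in $\cH_t^-$. So $Z$ is invalid in one of these graphs for each $t$, and ($\ast$) applies.
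\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
(i) If the conclusion fails in $\G_0$, then some statement of $L$ is outside $\I(\G_0)$, or some statement of $D$ is inside it. By (B2) or the Markov condition, the corresponding null hypothesis is true. The conclusion is asserted only if this particular hypothesis is rejected.

(ii) The tests for $D$ reject with probability tending to one. By the delta method, the statistics $\sqrt{n_S}\,z(\widehat\rho_{ij.S})$ for the statements in $L$ converge jointly to a centered Gaussian vector $\xi$ with unit variances. The right side of \eqref{eq:tost} tends to $C-z_\alpha$. The limiting probability is thus $\mathbb P(\max_l|\xi_l|<C-z_\alpha)$. By the inequality of \citet{sidak}, this is at least the product of the marginal probabilities, which is $q^{|L|}$.

(iii) Use the graphs from the lower bound in Theorem~\ref{thm:dag}(iii). Under $P$, let $A,W_1,\dots,W_m,\epsilon$ be independent standard normal variables, and let $Y=A+\sum_tW_t+\epsilon$. This distribution is faithful: partial correlations with $Y$ as an endpoint are positive, and those that condition on $Y$ are negative. Let $P_t$ be the same, except that $A$ and $W_t$ have correlation $\delta=C/\sqrt n$.

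The distribution $P_t$ is Markov to both $\cH_t^+$ and $\cH_t^-$. The statements lost in these graphs have partial correlation exactly $\delta$. All other connected statements have partial correlations that converge to nonzero limits. So for large $n$, $P_t$ is $\delta$-strongly faithful to both graphs. Every set is invalid in one of the two, so under $P_t$ a set is returned with probability at most $2\alpha$.

Let $\Lambda_t=dP_t/dP$, a function of $(A,W_t)$. Under $P$ these ratios are independent given $A$, each with conditional mean one. Hence $\mathbb E_P[\Lambda_s\Lambda_t]=1$ for $s\ne t$. A Gaussian integral gives $\mathbb E_P[\Lambda_t^2]=(1-\delta^2)^{-1}$. Therefore
\[
\chi^2\Big(\frac1m\sum_tP_t^{\otimes n}\,\Big\|\,P^{\otimes n}\Big)=\frac{(1-\delta^2)^{-n}-1}{m}\longrightarrow\frac{e^{C^2}-1}{m}.
\]
Total variation distance is at most $\frac12\sqrt{\chi^2}$, which gives the bound.
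\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:latent}]
(i) Order the vertices as
\[
u,\ u',\ v_0,\ v_1,\ w_1,\ \dots,\ v_m,\ w_m,\ y,\ c,\ b,
\]
and put $a=w_0=v_0$. Call the vertices before $y$ the \emph{base}. A \emph{hub} is a vertex with no parents and a bidirected edge to every earlier vertex. The graph $\G$ has exactly the following edges.
\begin{itemize}
\item The vertices $w_0,\dots,w_m$ are hubs.
\item For $1\le s\le m$, $\Pa(v_s)=\{v_{s-1},w_{s-1}\}$.
\item $\Pa(c)=\{y,v_m,w_m\}$ and $\Pa(b)=\{c,v_m,w_m\}$.
\item $b$ has a bidirected edge to every base vertex other than $v_m,w_m$.
\end{itemize}
For $1\le t\le m$, obtain $\cH_t$ by deleting the directed edges into $v_t$ and making $v_t$ a hub. Then $a\notin\An_{\cH_t}(b)$.

We compute the model of each of these graphs from (F1), according to the last vertex $\ell$ involved in a statement. All descriptions refer to the augmented graph of the relevant ancestral set.
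\begin{itemize}
\item If $\ell=u'$, the statement is $(u,u'\mid\emptyset)$, and it holds.
\item If $\ell$ is a hub, the augmented graph is complete, and the statement fails.
\item If $\ell=v_s$ is not a hub, its immediate predecessor $w_{s-1}$ is present and makes all the other vertices a clique. The neighbors of $v_s$ are its parents. The statement holds exactly when $v_s$ is an endpoint and its parents are conditioned on. Call this family of statements $F_s$.
\item If $\ell=y$, then $y$ is isolated. The statement holds if $y$ is an endpoint, and is otherwise unaffected by deleting $y$ from the conditioning set.
\item If $\ell=c$, the base vertices present form a clique, so does $\{y,c,v_m,w_m\}$, and there are no other edges. The statement holds exactly when one endpoint is in $\{y,c\}$, the other is in the base, and $v_m,w_m$ are conditioned on.
\item If $\ell=b$, all vertices other than $y$ form a clique, and the neighbors of $y$ are $c,v_m,w_m$. The statement holds exactly when $y$ is an endpoint and these three are conditioned on.
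\end{itemize}
So $\I(\cH_t)$ is obtained from $\I(\G)$ by removing the statements of $F_t$, with or without $y$ added to the conditioning set. These families are disjoint, and ($\ast$) bounds the cost below by $m$.

To see that the conclusion is identified, take any graph with model $\I(\G)$. For $1\le s\le m$, the vertex $v_{s-1}$ opens $(u,u'\mid\emptyset)$ and belongs to a minimal separator of $u,v_s$. So $v_{s-1}\in\An(v_s)$. The vertex $v_m$ is marginally separated from $y$ and belongs to a minimal separator of $y,b$. So $v_m\in\An(b)$. Thus $a\in\An(b)$. No set separates $a$ and $b$, so the PAG has the edge $a\to b$.

\medskip
(ii) Let $U=\{u_1,\dots,u_m\}$ form a complete DAG. Join every pair in $W=\{w_1,\dots,w_m\}$ by a bidirected edge, and set
\[
\Pa(w_s)=U\setminus\{u_s\},\qquad\Pa(b)=U\cup W,\qquad\Pa(a)=W .
\]
Call this graph $\G$. Obtain $\cH_t$ by deleting all edges at $w_t$ except $w_t\to a$, and then making every vertex other than $a,w_t$ a parent of $w_t$. In $\cH_t$ we have $b\to w_t\to a$.

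Again apply (F1) in $\G$ and in $\cH_t$. If a statement involves $a$, the other vertices of the augmented graph form a clique, and the neighbors of $a$ are $W$. In $\G$ this uses the paths $u_s\to w_r\bi w_s$ with $r\ne s$, and in $\cH_t$ it uses the common child $w_t$. Such a statement holds exactly when $a$ is an endpoint and $W$ is conditioned on.

For a statement that does not involve $a$, the augmented graph is complete if the statement involves $b$, at least two members of $W$, or no member of $W$. In the remaining case it involves exactly one $w_s$, and the only possible separation is $\sigma_s=(u_s,w_s\mid U\setminus\{u_s\})$. This holds in $\G$, and it holds in $\cH_t$ exactly when $s\ne t$. Thus $\I(\cH_t)=\I(\G)\setminus\{\sigma_t\}$, and the cost is at least $m$.

The conclusion is identified. Indeed $b$ opens every $\sigma_s$, so $b\notin\An(W)$ in any graph with this model. Then $(a,b\mid W)$ rules out a directed path from $b$ to $a$.

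For the upper bound, take any model that identifies $b\notin\An(a)$. Choose a MAG $\G$ in which every arrowhead at $b$ appears in the PAG, and let $B\ni a$ be the set of non-descendants of $b$ in $\G$. For each $z\in B$ adjacent to $b$, put in $L$ the independences from Theorem~\ref{thm:arrow} for $b\notin\An(z)$. For each other $z\in B$, put in $L$ the statement $(z,b\mid\An_{\G}(\{z,b\})\setminus\{z,b\})$, whose conditioning set lies in $B$. Then $|L|\le2(p-1)$.

Suppose that $L\subseteq\I(\cH)\subseteq\I$ and that $\cH$ has a directed path from $b$ to $a$. Let $z$ be its first vertex in $B$. If $z$ is adjacent to $b$ in $\G$, this contradicts the certificate for $b\notin\An(z)$. Otherwise the path from $b$ to $z$ is open given any subset of $B\setminus\{z\}$, which contradicts the statement chosen for $z$.
\end{proof}

\end{document}
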